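\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}

\begin{document}

\title{Optimal Reserve Requirements and Firewalls\\ in Symmetric Core-Periphery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve for optimal portfolio regulation in the symmetric core-periphery model of Jackson and Pernoud. Identical core banks form a clique, risky investments either pay off or return nothing, defaulting banks repay nothing, and a fully safe bank can absorb at least one default. Jackson and Pernoud give a sufficient condition for the optimum to be asymmetric. We show that every optimum is laissez-faire, a uniform reserve requirement, or a \emph{firewall}: some banks invest freely, and all others hold the largest useful reserve. We give necessary and sufficient conditions for each case, and a formula for the number of free banks. The optimal firewall can leave a positive probability that the whole core fails. If a stand-alone bank is best left unregulated, then total required reserves weakly rise with the correlation of investments until they drop to zero. The three-way classification extends to other exchangeable return distributions under a support condition, and can fail without it.
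\end{abstract}

\section{Introduction}

A bank that holds safe assets gives up returns, but it also stops defaults from travelling through the financial system. Because that protection is shared, a regulator has to decide both how much safety to require and how to spread the requirement across banks.

\citet{JP} show that the answer can be unequal even when banks are identical. They study a clique of core banks and exhibit an asymmetric policy that, under an explicit condition, beats the best uniform requirement. That comparison does not identify the optimum. It leaves open how many different requirements should be used, how strict they should be, how many banks should be exempt, and exactly when unequal treatment pays. The difficulty is that the value of one bank's reserves depends on those of all the others. A graded schedule, in which moderately safe banks stop small cascades and very safe banks stop large ones, is a natural candidate.

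We answer these questions in their model. Throughout, the core is a clique, risky returns take two values, a defaulting bank repays nothing, and a fully safe bank can absorb at least one default. The regulator chooses portfolios, and there are no bailouts. There are three sets of results.

First, graded schedules are never optimal (Proposition \ref{p:shape}). An optimal asymmetric policy leaves some banks entirely free, and has every other bank hold the smallest reserve that absorbs as many defaults as a fully safe portfolio would. We call this a firewall. The result holds for the contagious return distributions of \citet{JP}. It also holds for any exchangeable distribution in which investments can fail together and the number that fail avoids a specific intermediate range.

Second, under their return distribution we find the optimum exactly (Proposition \ref{p:solution}). Two explicit cutoffs on the cost of reserves separate uniform regulation, firewalls, and laissez-faire, and a marginal condition gives the number of free banks. The policy of \citet{JP} is the firewall that rules out contagion. The optimum can free more banks and accept some risk that the entire core fails. The difference can be large: the ratio between the welfare loss under the best of the policies they compare and the minimal loss is unbounded.

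Third, we determine how the optimum moves with correlation when a stand-alone bank is best left unregulated (Proposition \ref{p:correlation}). As correlation rises, the regulator passes from laissez-faire to a firewall, then to uniform regulation, and then back to laissez-faire. Stages can be skipped, but their order is fixed. Required reserves are greatest just before regulation is abandoned.

\paragraph{Related Literature:}
The model, the uniform requirement, the contagion-free firewall, and the observation that regulation is non-monotone in correlation are all due to \citet{JP}. Our main results strengthen their Proposition 6. We know of no later work that solves their regulator's problem. The model builds on the clearing framework of \citet{EN}, and on a clique its default process is a threshold cascade of the kind studied by \citet{Gr}.

Several papers choose buffers in other settings. \citet{DMPR} derive capital requirements that make large random networks resilient. \citet{Ra} asks how many institutions to restrict when the network is uncertain. \citet{Ca} reduces the allocation of buffers against worst-case price shocks to linear programs, in a clearing model without fixed bankruptcy costs. Those costs are what makes our problem nonconvex. In a load-redistribution model of power grids, \citet{ZY} find that equal spare capacity is optimal against random attacks. There an attacked line fails whatever its capacity, whereas here reserves also determine which banks start a cascade.

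Unequal treatment of identical agents arises elsewhere, for instance in the Cournot analysis of \citet{SS}. \citet{CH} obtain unequal reserves as an equilibrium outcome when organizations form links to draw on one another's capacity. In our setting the network is fixed and the asymmetry is chosen by a planner.

\section{A Model of Reserves and Contagion in the Core}\label{s:model}

The setting is that of \citet[Section 5.1.1]{JP}. We write $n$, $k$ and $K$ for their $n_c$, $k^r$ and $k^R$.

\subsection{Banks and Returns}

There are $n$ core banks. Each owes $D>0$ to every other core bank and $D_0>0$ to the periphery. Peripheral banks only pass payments on to depositors, so from now on ``bank'' means core bank.

Each bank divides one unit of capital between a safe asset with gross return $1+r$ and its own risky asset. The risky asset returns $R$ with probability $\theta\in(0,1)$. Otherwise it returns zero, and we say that the bank is \emph{hit}. We assume that
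\begin{equation}\label{e:assume}
D_0+D\le 1+r<\theta R \qquad\text{and}\qquad R<D_0+(n-1)D .
\end{equation}
Bank $i$'s \emph{reserve} $s_i\in[0,1+r]$ is the payoff of its safe holding. With $\rho=\frac{R}{1+r}-1$, its portfolio is worth
\[
y_i=\begin{cases} s_i & \text{if $i$ is hit,}\\ R-\rho s_i\ \in[1+r,R] & \text{otherwise.}\end{cases}
\]
Define
\[
k=\Big\lfloor \frac{1+r-D_0}{D}\Big\rfloor,\qquad K=\Big\lfloor \frac{R-D_0}{D}\Big\rfloor,\qquad \bar s=D_0+kD .
\]
A fully safe bank absorbs $k$ defaults, and a fully risky bank that is not hit absorbs $K$. By (\ref{e:assume}), $1\le k\le K\le n-2$.

Let $M$ be the number of banks that are hit. Returns are \emph{exchangeable} throughout: given $M$, all sets of $M$ banks are equally likely to be hit. \citet{JP} study the case in which $M=m$ with probability $n(1-\theta)/m$ and $M=0$ otherwise. We call this the \emph{$m$-shock model}. The integer $m$ measures correlation, and it is \emph{admissible} if $n(1-\theta)\le m\le n$.

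\subsection{Defaults and Welfare}

Each default has a deadweight cost $\chi>0$. As in \citet{JP}, a defaulting bank repays nothing, which is automatic when $\chi\ge D_0+(n-1)D$. A bank with $z$ defaulting counterparties is therefore solvent if and only if $y_i\ge D_0+zD$. We select the equilibrium with the fewest defaults, and let $Z$ be their number.

A \emph{policy} is a vector $\s\in[0,1+r]^n$.\footnote{As in the welfare comparisons of \citet{JP}, banks hold exactly the reserves assigned to them. Section \ref{s:floors} gives conditions under which minimum requirements achieve this.} A unit of reserves costs $\lambda=\frac{\theta R}{1+r}-1$ in expected returns, so total surplus is $n\theta R-\lambda\sum_i s_i-\chi\E[Z]$. Maximizing it is the same as minimizing the \emph{loss}
\begin{equation}\label{e:loss}
L(\s)=\kappa\sum_i s_i+\frac{\E[Z]}{1-\theta},\qquad\text{where }\ \kappa=\frac{\lambda}{(1-\theta)\chi}.
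\end{equation}
The number $\kappa$ is the cost of reserves relative to that of defaults. It is strictly increasing in $\theta$, and cutoffs on $\kappa$ translate into cutoffs on $\theta$ through
\begin{equation}\label{e:theta}
\theta=\frac{1+\kappa\chi}{R/(1+r)+\kappa\chi}.
\end{equation}
Every $\kappa>0$ is compatible with our assumptions, by taking $\theta$ close to one and $\chi$ correspondingly large.

A bank with $s_i<D_0$ defaults whenever it is hit. Hence every policy satisfies
\begin{equation}\label{e:lower}
L(\s)\ge n\min\{\kappa D_0,1\}.
\end{equation}
A stand-alone bank is strictly best left unregulated when $\kappa D_0>1$.

\subsection{Three Kinds of Policy}

Call a bank \emph{free} if $s_i=0$. We identify policies that differ only in the names of the banks.
\begin{itemize}
\item The \emph{uniform policy} $U$ sets $s_i=D_0$ for all $i$. Nobody defaults, and $L(U)=\kappa nD_0$.
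\item The \emph{firewall} $F_u$, for $k\le u\le n-1$, leaves $u$ banks free and has the others hold $\bar s$.
\item \emph{Laissez-faire}, written $F_n$, leaves all banks free.
\end{itemize}

In the $m$-shock model with $m\le K$ there is no contagion under laissez-faire. Then $L(F_n)=n$, and one of $U$ and $F_n$ attains the bound (\ref{e:lower}). This case is settled by Proposition 5 of \citet{JP}.\footnote{If $m\le K$ and $\kappa D_0\neq1$, the optimum is unique. When $\kappa D_0=1$, the policies $U$ and $F_n$ tie. If moreover $m=1$, so do all policies with reserves in $\{0,D_0\}$. Apart from this knife-edge tie, the classification stated in the abstract and introduction covers every $m$.} Their Proposition 6 concerns $m>K$ and rests on two comparisons. First, $U$ beats $F_n$ when $\kappa<\kappa_0$, where
\[
\kappa_0=\frac{n}{mD_0}.
\]
Second, $F_k$ beats $U$ when\footnote{The October 2025 draft prints this condition with $n_c$ where the difference of its two welfare expressions gives $n_cD_0$. The two versions agree when $D_0=1$.}
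\begin{equation}\label{e:JP}
\kappa\,[\,nD_0-(n-k)\bar s\,]>k,\qquad\text{that is,}\qquad \kappa\,[\,D_0-(n-k)D\,]>1 .
\end{equation}

\section{A Motivating Example}

\begin{example}\label{x:main}
Let $n=10$, $m=2$, $D_0=1$, $D=0.2$, $1+r=1.2$, $R=1.3$ and $\chi=3$. Then $k=K=1$ and $\bar s=1.2$. The contagion-free firewall $F_1$ uses $10.8$ units of reserves, while the uniform policy prevents all defaults with $10$. So (\ref{e:JP}) fails for every $\theta$, and one might conclude that banks should be treated alike.

Now free more banks. Under $F_u$ the whole core fails if both hits land on free banks. Otherwise only a free bank that is hit defaults. This gives
\[
L(F_u)=1.2\,\kappa\,(10-u)+u+\tfrac49\,u(u-1).
\]
At $\kappa=\kappa_0=5$, uniform regulation and laissez-faire both have a loss of $50$. The firewall $F_6$ has a loss of $43\frac13$, although it lets the whole core fail in one crisis out of three.

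Our results show that no policy does better than $F_6$ at this value of $\kappa$. They also show that all optimal policies are asymmetric exactly when $10/3<\kappa<15/2$. Over that range, the number of regulated banks falls from six to one. The range extends beyond $\kappa_0$, so regulation can be worthwhile even when every uniform requirement is worse than none. \qed
\end{example}

\section{Optimal Regulation of the Core}

All proofs are in the appendix.

\subsection{Only Firewalls Are Optimal among Asymmetric Policies}

Our first result applies to exchangeable distributions satisfying
\begin{equation}\label{e:gap}
\Pr(k<M\le K)=0 .
\end{equation}
This holds in the $m$-shock model for every $m>K$, and in any mixture of those models. When $k=K$ it holds for every exchangeable distribution, including independent returns.

\begin{proposition}\label{p:shape}
Suppose that $\Pr(M\ge2)>0$ and that (\ref{e:gap}) holds. Then an optimal policy exists, and every optimal policy is the uniform policy $U$, laissez-faire $F_n$, or a firewall $F_u$ with $k\le u\le n-1$.
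\end{proposition}

Thus a nonconvex problem in $n$ variables comes down to comparing $n-k+2$ policies. The reserve held by the regulated banks in a firewall does not depend on the risk premium, on bankruptcy costs, or on correlation. Those parameters only affect how many banks hold it.

The proof shows that other policies are beaten by a lottery. Suppose that $u$ banks are free and that the least regulated of the others can absorb $a<k$ defaults when hit. One can take $a\le u$. Consider the following randomization.
\begin{itemize}
\item With probability $\frac{u-a}{u+1}$, free one of the least regulated banks.
\item With probability $\frac{a}{u+1}$, free that bank and raise the reserves of its peers by $D$.
\item With probability $\frac{1}{u+1}$, switch to the uniform policy.
\end{itemize}
The expected number of free banks is still $u$. The extra free bank sometimes tips the system into a cascade, and the weight on the second branch is just enough to offset this. The lottery uses no more reserves and produces no more defaults in expectation, and it is strictly better on at least one count. So one of its three branches beats the original policy. We never need to know which one, and this is why the argument requires so little of the return distribution.

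\subsection{When to Use a Firewall, and How Large to Make It}

Consider the $m$-shock model with $m>K$. Let $X_u$ be the number of hits among $u$ given banks, conditional on $M=m$. It is hypergeometric. Under $F_u$ there are $X_u$ defaults if $X_u\le k$, and $n$ defaults otherwise. Therefore
\begin{equation}\label{e:LF}
L(F_u)=\kappa\bar s\,(n-u)+\Lambda(u),\qquad
\Lambda(u)=u+\frac nm\,\E\big[(n-X_u)\ind\{X_u>k\}\big].
\end{equation}
Let $\delta(u)=\Lambda(u+1)-\Lambda(u)$ be the marginal default cost of freeing one more bank. We show in the appendix that, for $0\le u\le n-1$,
\begin{equation}\label{e:delta}
\delta(u)=\binom{n-1}{u}^{-1}\left[\,\sum_{x=0}^{k-1}\binom{m-1}{x}\binom{n-m}{u-x}+(n-k)\binom{m-1}{k}\binom{n-m}{u-k}\right],
\end{equation}
where binomial coefficients are zero outside their usual range. The sum covers the states in which the newly freed bank adds only its own default. The last term covers those in which it brings down the core. Define
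\[
\kappa_L=\min_{\substack{k\le u\le n\\ (n-u)\bar s<nD_0}}\frac{\Lambda(u)}{nD_0-(n-u)\bar s},
\qquad
\kappa_H=\max\left\{\kappa_0,\ \max_{k\le u<n}\frac{\Lambda(n)-\Lambda(u)}{(n-u)\bar s}\right\}.
\]
These cutoffs do not depend on $\theta$ or $\chi$.

\begin{proposition}\label{p:solution}
In the $m$-shock model with $m>K$, we have $1/D_0\le\kappa_L\le\kappa_0\le\kappa_H$, and:
\begin{enumerate}
\item[(i)] The uniform policy is optimal if and only if $\kappa\le\kappa_L$. It is the only optimum if $\kappa<\kappa_L$.
\item[(ii)] Laissez-faire is optimal if and only if $\kappa\ge\kappa_H$. It is the only optimum if $\kappa>\kappa_H$.
\item[(iii)] All optimal policies are asymmetric if and only if $\kappa_L<\kappa<\kappa_H$. In that case the firewall with
\[
u^*=\min\{u:\ \delta(u)\ge\kappa\bar s\}
\]
free banks is optimal. No optimal policy has fewer free banks, and $F_{u^*}$ is the only optimum unless $\delta(u^*)=\kappa\bar s$.
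\end{enumerate}
\end{proposition}

In the asymmetric range, the regulator frees banks one at a time and stops as soon as the marginal default cost reaches the saving in reserves. The rule works because $\delta$ is single-peaked. An extra free bank matters little when the firewall is almost sure to hold or almost sure to break, and matters most in between. The formula also shows that $u^*$ is nondecreasing in $\kappa$.

\begin{corollary}\label{c:region}
Consider the $m$-shock model with $m>K$.
\begin{enumerate}
\item[(i)] The asymmetric range $(\kappa_L,\kappa_H)$ is nonempty if and only if
\[
\max_{k\le u<n}\frac{\E\big[(n-X_u)\ind\{X_u\le k\}\big]}{n-u}>\frac{\bar s}{D_0}.
\]
A necessary condition, which is also sufficient when $m=k+1$, is
\begin{equation}\label{e:nec}
(n-m)D_0>n(m-k)D .
\end{equation}
\item[(ii)] Within that range, the contagion-free firewall $F_k$ is optimal if and only if
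\[
\kappa\bar s\le 1+(n-k-1)\binom{m-1}{k}\Big/\binom{n-1}{k}.
\]
Otherwise, and in particular whenever $D_0\le(n-k)D$, the whole core defaults with positive probability under every optimal policy.
\end{enumerate}
\end{corollary}

Condition (\ref{e:JP}) requires a bank's debt to the periphery to exceed $n-k$ bilateral exposures. When $m=k+1$ is small relative to $n$, Corollary \ref{c:region} shows that slightly more than one exposure is enough for an asymmetric range to exist.

\subsection{Correlation and the Intensity of Regulation}

We now vary $m$ and hold all other parameters fixed. If $\kappa D_0\le1$, then (\ref{e:lower}) shows that $U$ is optimal for every $m$. For the remaining case, break ties in favor of laissez-faire, then of $U$, and then of $F_{u^*}$.

\begin{proposition}\label{p:correlation}
Suppose that $\kappa D_0>1$. There are integers $K\le m_1\le m_2\le n-1$ such that, for every admissible $m$, the optimal policy in the $m$-shock model is
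\[
\begin{array}{ll}
\text{laissez-faire} & \text{if } m\le K,\\
\text{a firewall} & \text{if } K<m\le m_1,\\
\text{uniform} & \text{if } m_1<m\le m_2,\\
\text{laissez-faire} & \text{if } m>m_2 .
\end{array}
\]
On $m\le m_2$, both the number of regulated banks and total reserves are nondecreasing in $m$.
\end{proposition}

\citet{JP} observe that expected defaults without regulation peak at $m=K+1$ and decline afterwards. Optimal reserves move in the opposite direction, up to the point at which they vanish. Just above $K$, a small firewall can catch enough hits to matter. Larger shocks call for a wider firewall, and eventually it can be cheaper to prevent the first default everywhere. Regulation ends when crises are so rare, and leave so few banks to be saved from contagion, that neither approach pays.

\subsection{Large Cores}

The solution has a closed form in the limit. Fix $r,R,\theta,\chi$ and $D_0<1+r$. Let $n\to\infty$ with $D=\Delta/n$ for a fixed $\Delta>0$, and with $m/n\to\mu$. Suppose that
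\[
\max\Big\{1-\theta,\ \frac{R-D_0}{\Delta}\Big\}<\mu<1 .
\]
Then for large $n$, (\ref{e:assume}) holds, $m$ is admissible, and $m>K$. Put
\[
\gamma=\lim\frac kn=\frac{1+r-D_0}{\Delta},\qquad
\ell=\kappa(1+r)\Big(1-\frac\gamma\mu\Big)+\frac\gamma\mu .
\]

\begin{proposition}\label{p:large}
Along this sequence of $m$-shock models, the minimal loss per bank converges to $\min\{\kappa D_0,\,1/\mu,\,\ell\}$.

If $\ell<\min\{\kappa D_0,1/\mu\}$, then for large $n$ every optimal policy is a firewall. The share of free banks converges to $\gamma/\mu$, and the probability that the whole core defaults is positive but converges to zero. This case arises for some $\kappa$ if and only if $(1-\mu)D_0>(\mu-\gamma)\Delta$.
\end{proposition}

The last condition is the limit of (\ref{e:nec}), so that necessary condition is asymptotically exact. The optimal firewall frees about $kn/m$ banks, against $k$ under the contagion-free policy. The reason is that only a fraction $m/n$ of the free banks is typically hit.

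The gain can be large. Fix $r>0$ and a small $\varepsilon>0$, and let
\[
D_0=1,\quad \Delta=r/\varepsilon,\quad R=1+r+r\varepsilon,\quad \mu=\varepsilon(1+2\varepsilon),\quad \kappa=1/\mu .
\]
Then $\gamma=\varepsilon$. The limiting loss per bank is $1/\mu$ under both $U$ and $F_n$, and at least $(1+r)(1-\varepsilon)/\mu>1/\mu$ under $F_k$. In contrast, $\ell\le(3+2r)\varepsilon/\mu$. So the best of $U$, $F_k$ and $F_n$ is not within any constant factor of the minimal loss.

\section{Discussion}

\subsection{Shocks of Intermediate Size}

Reserves protect a bank when it is hit but weaken it when it is not. Under (\ref{e:gap}) the second effect never changes the outcome. Without (\ref{e:gap}) it can, but the lottery argument still limits how graded an optimal policy may be.

\begin{proposition}\label{p:general}
Take any exchangeable distribution with $\Pr(M\ge2)>0$. Every optimal policy other than $U$ and $F_n$ has the following form. Some number $u\in\{1,\dots,n-1\}$ of banks are free. For some integer $1\le a\le\min\{k,u\}$, all other banks hold at least $D_0+aD$, and at most $\max\{K-a-2,0\}$ of them hold more.
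\end{proposition}

In particular, if $K\le3$ then an optimal policy never uses more than two reserve levels. The next example shows that the common reserve need not be $\bar s$, so (\ref{e:gap}) cannot be deleted from Proposition \ref{p:shape}.

\begin{example}
Let $D_0=1$, $D=0.05$, $1+r=1.149$ and $R=1.02(1+r)$, so that $k=2$ and $K=3$. A bank that is not hit is worth $1.15098$ if it holds $1.05$, and $1.14998$ if it holds $\bar s=1.1$. It absorbs three defaults in the first case and only two in the second.

Let $n$ be large and $\eta=n^{-2}$. Let $M=4$ with probability $\eta$, $M=3$ with probability $\eta\sqrt n$, and $M=0$ otherwise. Set $\chi=\lambda/\eta$. The loss is then proportional to $\frac1n\sum_i s_i+\frac{1}{n\eta}\E[Z]$. This equals $1$ under $U$ and is at least $1$ under $F_n$. Under a firewall, three hits on free banks bring down the core. So its loss is at least $1.1(1-u/n)+\sqrt n\binom u3/\binom n3$, which exceeds $1$ for all $u$ when $n$ is large.

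Now free $\lfloor n/9\rfloor$ banks and have the others hold $1.05$. There are at most three defaults when $M=3$. When $M=4$, there is at most one default unless two or more free banks are hit. The limiting loss is therefore at most
\[
1.05\cdot\tfrac89+1-\big(\tfrac89\big)^4-\tfrac49\big(\tfrac89\big)^3<0.997 .
\]
This beats every policy listed in Proposition \ref{p:shape}. \qed
\end{example}

\subsection{Banks' Responses to Minimum Requirements}\label{s:floors}

We have let the regulator choose portfolios. If it can only set floors, shareholders might prefer to hold more than is required. They do not when crises are sufficiently rare.

\begin{remark}\label{r:floors}
Suppose that $\Pr(M=0)\ge1/2$ and $\chi\ge D_0$. If an optimal policy is imposed as a vector of minimum reserves, then holding exactly the minimum is a strictly dominant strategy for each bank that maximizes its expected equity value.
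\end{remark}

\subsection{Concluding Remarks}

In the $m$-shock model, the design of an asymmetric regulation reduces to one decision: how many banks to exempt. The remaining banks should be made as resistant to their own losses as they can be, and the number of exemptions can be high enough to leave some systemic risk in place.

Two questions remain. We do not know whether the exceptional banks allowed by Proposition \ref{p:general} are ever needed when $K\ge4$. Our argument also uses the fact that all core banks see the same defaults, so it does not cover the nested-split cores that \citet{JP} consider.

\appendix
\section{Proofs}

Fix a policy and a realization of returns. Say that bank $i$ is \emph{counted at $z$} if $y_i<D_0+zD$, and let $N(z)$ be the number of such banks. Starting from $z_0=0$, the number of defaults after round $t+1$ of the cascade is $z_{t+1}=N(z_t)$. These defaults occur in every equilibrium, and the set at which the cascade stops is an equilibrium. Since $N$ is nondecreasing,
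\begin{equation}\label{e:Z}
Z=\min\{z\in\{0,\dots,n\}:\ N(z)\le z\},\qquad\text{and}\qquad N(Z)=Z .
\end{equation}
Say that a bank is at \emph{level} $j\in\{0,\dots,k\}$ if $s_i=D_0+jD$. A \emph{grid policy} is one in which each bank is free or at some level. The following facts are immediate from the definitions.
\begin{enumerate}
\item[(A)] A free bank that is hit is counted at every $z\ge0$. A level-$j$ bank that is hit is counted at $z$ if and only if $z>j$.
\item[(B)] A bank that is not hit is not counted at any $z\le k$.
\item[(C)] Every hit bank is counted at $z>k$, and every bank is counted at $z>K$. In particular, $Z>K$ implies $Z=n$.
\end{enumerate}
We also use one consequence of them.
\begin{enumerate}
\item[(D)] If $M\le k$ or $M>K$, then $Z>k$ implies $Z=n$.
\end{enumerate}
Indeed, if $M\le k$ then $N(k)\le k$ by (B), so $Z\le k$. If $M>K$ and $Z>k$, then $Z=N(Z)\ge M>K$ by (C), so $Z=n$.

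\begin{lemma}\label{l:grid}
An optimal policy exists, and every optimal policy is a grid policy. If it is neither $U$ nor $F_n$, then it has $u\in\{1,\dots,n-1\}$ free banks, and the lowest level $a$ among the other banks satisfies $a\le u$.
\end{lemma}

\begin{proof}
Round each $s_i$ down to the nearest point of $\{0,D_0,D_0+D,\dots,D_0+kD\}$. This does not change the integers $z\ge0$ at which a hit bank is counted, and it weakly raises the value of a bank that is not hit. So $N$, and hence $Z$, weakly falls in every state. Any policy off the grid is thus strictly worse than its rounding. There are finitely many grid policies, so an optimum exists.

A grid policy without free banks has $s_i\ge D_0$ for all $i$, and it is strictly worse than $U$ unless it equals $U$. Finally, suppose that $a>u$, and let $X\le u$ be the number of free banks that are hit. By (A) and (B), $N(z)=X$ for all $z\le u$, so $Z=X$. This remains true if all regulated banks are lowered to level $u$, which saves reserves.
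\end{proof}

The next lemma is the main step. For a grid policy, let $w_j$ be the number of banks at level $j$ or higher.

\begin{lemma}\label{l:lottery}
Suppose that $\Pr(M\ge2)>0$. Let $\s$ be a grid policy with $u\in\{1,\dots,n-1\}$ free banks and lowest level $a$, where $a\le u$ and $a<k$. Suppose that either (\ref{e:gap}) holds or $w_{a+1}\ge K-a-1$. Then $\s$ is not optimal.
\end{lemma}

\begin{proof}
Let the free banks be $1,\dots,u$ and the level-$a$ banks be $u+1,\dots,u+b$, with $b\ge1$. Obtain $\s'$ from $\s$ by freeing bank $u+1$. Obtain $\s''$ from $\s'$ by raising banks $u+2,\dots,u+b$ to level $a+1$, which is feasible because $a<k$. We show that
\begin{equation}\label{e:lottery}
(u+1)L(\s)>L(U)+(u-a)L(\s')+aL(\s'').
\end{equation}
The weights on the right are nonnegative and sum to $u+1$, so this proves the lemma.

\emph{Step 1: reserves.} Let $T$ denote total reserves, and let $B\ge0$ be the sum of the levels of banks $u+b+1,\dots,n$. Then $T(U)=nD_0$ and
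\begin{align*}
T(\s)&=(n-u)D_0+[ab+B]D,\\
T(\s')&=(n-u-1)D_0+[a(b-1)+B]D,\\
T(\s'')&=(n-u-1)D_0+[(a+1)(b-1)+B]D .
\end{align*}
Using $(u+1)(n-u)=n+u(n-u-1)$ and $(u-a)a+a(a+1)=a(u+1)$, we get
\begin{equation}\label{e:reserves}
(u+1)T(\s)-T(U)-(u-a)T(\s')-aT(\s'')=[a(u+1)+B]D .
\end{equation}

\emph{Step 2: defaults, state by state.} Write $N,N',N''$ and $Z,Z',Z''$ for the counts and default numbers under $\s,\s',\s''$. Let $X$ be the number of hits among banks $1,\dots,u$, and let $Y$ be the number among $1,\dots,u+1$. By (A) and (B), $N(z)=X$ and $N'(z)=Y$ for $z\le a$, while $N''(z)=Y$ for $z\le a+1$. Hence
\begin{equation}\label{e:small}
X\le a\Rightarrow Z=X,\qquad Y\le a\Rightarrow Z'=Y,\qquad Y\le a+1\Rightarrow Z''=Y .
\end{equation}
We claim that, with probability one,
\begin{equation}\label{e:big}
X\ge a+1\ \Rightarrow\ Z'\le Z\ \text{ and }\ Z''\le Z .
\end{equation}
Suppose that $X\ge a+1$. Then $Z\ge a+1$, so under $\s$ all hit banks among $1,\dots,u+b$ are counted at $Z$. If bank $u+1$ is not hit, freeing it raises its value. In either case $N'(Z)\le N(Z)=Z$, and so $Z'\le Z$ by (\ref{e:Z}).

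The same reasoning gives $Z''\le Z$, unless some bank among $u+2,\dots,u+b$ is not hit and yet is counted at $Z$ under $\s''$. In that event $Z>k$ by (B), and it suffices to show that $Z=n$. Under (\ref{e:gap}) this is (D). Suppose instead that $w_{a+1}\ge K-a-1$. A bank at level $a+1$ or higher, hit or not, is worth no more than a level-$(a+1)$ bank that is not hit. So under $\s$ all $w_{a+1}$ such banks are counted at $Z$. Moreover $a+1\le k<Z$, so (\ref{e:Z}) gives $N(a+1)\ge a+2$. By (A) and (B), none of the banks counted at $a+1$ is at level $a+1$ or higher. Thus
\[
Z=N(Z)\ge w_{a+1}+a+2>K,
\]
and $Z=n$ by (C). This proves (\ref{e:big}).

\emph{Step 3: averaging.} Condition on $Y$ and on the returns of banks $u+2,\dots,n$, and write $\E_*$ for the conditional expectation. Banks $1,\dots,u+1$ are all free under $\s'$ and $\s''$, so this information determines $Z'$ and $Z''$. By exchangeability, bank $u+1$ is hit with conditional probability $Y/(u+1)$. There are three cases.

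If $Y\le a$, then by (\ref{e:small}),
\[
(u+1)\E_*[Z]=(u+1)\E_*[X]=uY=(u-a)Z'+aZ''.
\]

If $Y=a+1$, then $Z''=a+1$. With probability $\frac{a+1}{u+1}$ we have $X=a$ and $Z=a$. With probability $\frac{u-a}{u+1}$ we have $X=a+1$, and $Z\ge Z'$ by (\ref{e:big}). So
\[
(u+1)\E_*[Z]\ge a(a+1)+(u-a)Z'=(u-a)Z'+aZ''.
\]

If $Y\ge a+2$, then $X\ge a+1$, so $Z\ge\max\{1,Z',Z''\}$ by (\ref{e:big}). Hence
\[
(u+1)\E_*[Z]\ge 1+(u-a)Z'+aZ''.
\]

Now take expectations, add (\ref{e:reserves}), and recall that nobody defaults under $U$. The left side of (\ref{e:lottery}) exceeds the right side by at least
\[
\kappa\,a(u+1)D+\frac{\Pr(Y\ge a+2)}{1-\theta}.
\]
The first term is positive if $a\ge1$. If $a=0$, the second is positive by exchangeability, because $u+1\ge2$ and $\Pr(M\ge2)>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:shape}}]
By Lemma \ref{l:grid} an optimum exists, and any optimum other than $U$ and $F_n$ is a grid policy with $1\le u\le n-1$ and $a\le u$. By Lemma \ref{l:lottery}, $a=k$. So every regulated bank holds $\bar s$, and $u\ge k$.
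\end{proof}

We turn to the $m$-shock model with $m>K$. Let $f(x)=x$ for $x\le k$ and $f(x)=n$ for $x>k$. Under $F_u$, in a crisis, $N(z)=X_u$ for all $z\le k$. So $Z=f(X_u)$ by (\ref{e:Z}) and (D). A crisis has probability $n(1-\theta)/m$, and $\E[X_u]=um/n$. This gives (\ref{e:LF}), with
\[
\Lambda(u)=\frac nm\,\E[f(X_u)],\qquad \Lambda(0)=0,\qquad \Lambda(n)=\frac{n^2}{m}.
\]
We write $\Lambda_m$ and $\delta_m$ when $m$ varies. Part (ii) of the next lemma is an instance of the variation-diminishing property of totally positive kernels \citep{Ka}, but we prove it directly.

\begin{lemma}\label{l:delta}
Let $K<m\le n$.
\begin{enumerate}
\item[(i)] Formula (\ref{e:delta}) holds. In particular, $\delta(u)=1$ for $u<k$.
\item[(ii)] The sequence $\delta(0),\dots,\delta(n-1)$ is single-peaked: it never strictly increases after a strict decrease.
\item[(iii)] If $m-1>K$ and $1\le u\le n-1$, then
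\[
(m-1)\,[\delta_m(u)-\delta_{m-1}(u)]=u\,[\delta_m(u)-\delta_m(u-1)].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\varphi(x)=f(x+1)-f(x)$. It equals $1$ for $x<k$, $n-k$ for $x=k$, and $0$ for $x>k$. In a crisis, bank $u+1$ is hit with probability $m/n$. Given this, the number of hits among banks $1,\dots,u$ is distributed as $H=|A\cap C|$, where $A$ and $C$ are independent uniform subsets of an $(n-1)$-element set, of sizes $m-1$ and $u$. So $\delta(u)=\E[\varphi(H)]$, which is (\ref{e:delta}).

(ii) The difference $\varphi(x+1)-\varphi(x)$ equals $n-k-1$ at $x=k-1$, equals $-(n-k)$ at $x=k$, and is zero elsewhere. Conditioning once more as in (i), for $0\le u\le n-2$,
\begin{multline*}
\delta(u+1)-\delta(u)=\frac{m-1}{(n-1)\binom{n-2}{u}}
\bigg[(n-k-1)\binom{m-2}{k-1}\binom{n-m}{u-k+1}\\
-(n-k)\binom{m-2}{k}\binom{n-m}{u-k}\bigg].
\end{multline*}
The bracket is nonnegative for $u<k$ and zero for $u>n-m+k$. For $k\le u\le n-m+k$ it has the sign of
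\[
(n-k-1)\binom{m-2}{k-1}\frac{n-m+k-u}{u-k+1}-(n-k)\binom{m-2}{k},
\]
which is decreasing in $u$. So once the difference is negative, it is never positive again.

(iii) Deleting a uniformly chosen element of $A$ lowers $H$ by one with conditional probability $H/(m-1)$, and otherwise leaves it unchanged. For an element of $C$, the corresponding probability is $H/u$. Both sides therefore equal $\E\big[H\,(\varphi(H)-\varphi(H-1))\big]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:solution}}]
Since $m>K\ge1$, Proposition \ref{p:shape} applies, and we need only compare $U$ with $F_k,\dots,F_n$.

The term $u=n$ in the definition of $\kappa_L$ equals $\kappa_0$, so $\kappa_L\le\kappa_0\le\kappa_H$. Also $\Lambda(u)\ge u$ and $nD_0-(n-u)\bar s\le uD_0$, so $\kappa_L\ge1/D_0$.

By (\ref{e:LF}),
\[
L(F_u)-L(U)=\Lambda(u)-\kappa\,[nD_0-(n-u)\bar s].
\]
This is positive when the bracket is not. So it is nonnegative for all $u\in\{k,\dots,n\}$ if and only if $\kappa\le\kappa_L$, and positive for all of them if $\kappa<\kappa_L$. This proves (i). Part (ii) follows in the same way from
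\[
L(U)-L(F_n)=nD_0(\kappa-\kappa_0),\qquad L(F_u)-L(F_n)=\kappa\bar s(n-u)-[\Lambda(n)-\Lambda(u)].
\]
Parts (i) and (ii) give the first sentence of (iii).

Now let $\kappa_L<\kappa<\kappa_H$. We have $L(F_{u+1})-L(F_u)=\delta(u)-\kappa\bar s$. The set $\{u:\delta(u)\ge\kappa\bar s\}$ is nonempty, since otherwise $F_n$ would beat every firewall. By Lemma \ref{l:delta}(ii) it is an interval $\{u^*,\dots,u^{**}\}$. Since $\kappa\bar s>1$, Lemma \ref{l:delta}(i) gives $u^*\ge k$. Thus $L(F_u)$ strictly decreases up to $u^*$, weakly increases from $u^*$ to $u^{**}+1$, and strictly decreases from there to $n$. Its minimum is attained at $u^*$ or at $n$. As $F_n$ is not optimal, $F_{u^*}$ is, and every smaller $u$ is strictly worse. If $\delta(u^*)>\kappa\bar s$, then for $u>u^*$,
\[
L(F_u)\ge\min\{L(F_{u^*+1}),L(F_n)\}>L(F_{u^*}),
\]
so the optimum is unique.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:region}}]
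(i) At $\kappa_0$ the policies $U$ and $F_n$ tie. If no firewall beats them there, both are optimal and $\kappa_L=\kappa_0=\kappa_H$. If one does, then $\kappa_L<\kappa_0<\kappa_H$. Since
\begin{equation}\label{e:saved}
\Lambda(n)-\Lambda(u)=\frac nm\,\E\big[(n-X_u)\ind\{X_u\le k\}\big],
\end{equation}
the inequality $\Lambda(n)-\Lambda(u)>\kappa_0\bar s(n-u)$ gives the stated criterion.

The ratio $(n-x)/(m-x)$ is nondecreasing in $x<m$. Hence for $0\le x\le m$,
\[
(n-x)\ind\{x\le k\}\le\frac{n-k}{m-k}\,(m-x),
\]
with equality at $x=k$ and $x=m$. Since $\E[m-X_u]=m(n-u)/n$, the maximum in the criterion is at most $\frac{m(n-k)}{n(m-k)}$. This bound exceeds $\bar s/D_0=1+kD/D_0$ if and only if (\ref{e:nec}) holds. When $m=k+1$ the bound is attained at $u=n-1$, because $X_{n-1}\in\{k,m\}$.

(ii) By Proposition \ref{p:solution}(iii), $F_k$ is optimal if and only if $u^*=k$, that is, $\delta(k)\ge\kappa\bar s$. By (\ref{e:delta}), this is the stated inequality. If it fails, every optimum has $u>k$, and $\Pr(X_u>k)>0$ because $m>k$. Finally, if $D_0\le(n-k)D$, then $F_k$ uses at least as many reserves as $U$ and produces some defaults, so it is not optimal.
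\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:correlation}}]
If $m\le K$ or $m=n$, then $L(F_n)=n$, and laissez-faire is optimal by (\ref{e:lower}). From now on, consider admissible $m>K$.

The variable $X_u$ is stochastically increasing in $m$, and $(n-x)\ind\{x\le k\}$ is nonnegative and nonincreasing in $x$. By (\ref{e:saved}), every term in the definition of $\kappa_H$ is nonincreasing in $m$. So there is $m_2\in\{K,\dots,n-1\}$ such that laissez-faire is optimal exactly for $m>m_2$.

Next, suppose that neither $U$ nor $F_n$ is optimal at $m$, and that $m-1>K$ is admissible. Let $u^*=u^*(m)\ge1$. Since $\delta_m(u^*)>\delta_m(u^*-1)$, Lemma \ref{l:delta}(ii) shows that $\delta_m$ is nondecreasing on $\{0,\dots,u^*\}$. By Lemma \ref{l:delta}(iii), together with $\delta_m(0)=\delta_{m-1}(0)=1$,
\begin{equation}\label{e:mono}
\delta_{m-1}(u)\le\delta_m(u)\qquad\text{for }0\le u\le u^* .
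\end{equation}
Summing gives $\Lambda_{m-1}(u^*)\le\Lambda_m(u^*)$. The loss of $U$ does not depend on $m$, so $F_{u^*}$ strictly beats $U$ at $m-1$ as well. Laissez-faire is not optimal at $m-1$, because $m-1\le m_2$. So the values of $m$ at which a firewall is selected form an initial segment of the admissible values above $K$. Let $m_1$ be its last element, or $K$ if it is empty.

By (\ref{e:mono}), $\delta_{m-1}(u)<\kappa\bar s$ for all $u<u^*$. Hence $u^*(m-1)\ge u^*(m)$, which gives monotonicity within the firewall range. Finally, a firewall that beats $U$ regulates fewer than $n$ banks and uses less than $nD_0$ in reserves. So monotonicity extends to all $m\le m_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:large}}]
We have $0<\gamma<\mu$, $\bar s\to1+r$, $L(U)/n=\kappa D_0$ and $L(F_n)/n\to1/\mu$. If $\kappa D_0\le1$, then $U$ is optimal by (\ref{e:lower}), and $\kappa D_0\le\min\{1/\mu,\ell\}$. So assume that $\kappa D_0>1$. The function $g(x)=\kappa(1+r)(1-x)+x$ is then strictly decreasing, and $g(\gamma/\mu)=\ell$.

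Take $u_n\in\{k,\dots,n\}$ with $u_n/n\to x$, possibly along a subsequence. The variance of $X_{u_n}$ is at most $n/4$, so $X_{u_n}/n\to\mu x$ in probability. Let $P_n=\Pr(X_{u_n}>k)$. By (\ref{e:LF}),
\begin{equation}\label{e:sandwich}
\frac{u_n}{n}+\frac{n-m}{m}P_n\ \le\ \frac{\Lambda(u_n)}{n}\ \le\ \frac{u_n}{n}+\frac nm P_n .
\end{equation}
If $x<\gamma/\mu$, then $P_n\to0$ and $L(F_{u_n})/n\to g(x)>\ell$. If $x>\gamma/\mu$, then $P_n\to1$, and $\liminf L(F_{u_n})/n\ge1/\mu$ because $\Lambda(u_n)\ge n^2P_n/m$. If $x=\gamma/\mu$, then (\ref{e:sandwich}) gives
\[
L(F_{u_n})/n\ge\ell+\frac{1-\mu}{\mu}P_n-o(1).
\]
With Proposition \ref{p:shape}, these three cases give the lower bound on the limiting loss. The matching upper bound comes from $U$, from $F_n$, and from firewalls with $x\uparrow\gamma/\mu$.

Suppose that $\ell<\min\{\kappa D_0,1/\mu\}$. Then neither $U$ nor $F_n$ is optimal for large $n$. The three cases show that optimal firewalls satisfy $u_n/n\to\gamma/\mu$ and $P_n\to0$. Since $\gamma/\mu>\gamma$, eventually $u_n>k$, and so $P_n>0$.

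Finally, $\ell$ is increasing in $\kappa$ and $\ell/\kappa$ is decreasing. So $\ell<\min\{\kappa D_0,1/\mu\}$ holds for some $\kappa$ if and only if it holds at $\kappa=1/(\mu D_0)$. Using $1+r=D_0+\gamma\Delta$, the inequality there reads $(1+\gamma\Delta/D_0)(\mu-\gamma)<\mu(1-\gamma)$. This simplifies to $(\mu-\gamma)\Delta<(1-\mu)D_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:general}}]
Take $u$ and $a\le\min\{k,u\}$ from Lemma \ref{l:grid}. If $a=k$, no bank holds more than $D_0+aD$. If $a<k$, Lemma \ref{l:lottery} gives $w_{a+1}\le K-a-2$.

It remains to exclude $a=0$. The proof of Lemma \ref{l:lottery} uses (\ref{e:gap}), or the bound on $w_{a+1}$, only to show that $Z''\le Z$. When $a=0$, the policy $\s''$ has weight zero throughout. So (\ref{e:lottery}) holds without either hypothesis, and the policy is not optimal.
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{r:floors}}]
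Fix any reserves for the other banks that respect their floors. Let $Z_{-i}$ be the number of them that default when $i$ is assumed to pay in full. It does not depend on $s_i$, and bank $i$'s equity value is $(y_i-D_0-DZ_{-i})^+$.

If the policy is $U$, then $Z_{-i}=0$ and $y_i\ge D_0$. Expected equity is $\theta R-\lambda s_i-D_0$, which is strictly decreasing in $s_i$.

If some other policy is optimal, then $\kappa D_0\ge1$, since otherwise only $U$ attains (\ref{e:lower}). With $\chi\ge D_0$ this gives $\lambda\ge1-\theta$. Because $\lambda=\theta\rho-(1-\theta)$, it follows that $\rho>2(1-\theta)$. Now raise $s_i$ by $t>0$. When $M=0$ nobody defaults, and equity falls by $\rho t$. It does not rise in any other state in which $i$ is not hit. When $i$ is hit, it rises by at most $t$. The expected change is therefore at most $t\,[(1-\theta)-\rho/2]<0$.
\end{proof}

\end{document}
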